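\documentclass[preprint,amsmath,amssymb]{revtex4}
\def\eps{\varepsilon}
\newcommand{\qed}{\hfill\rule{.07in}{.1in}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The primary canard and the onset of spiking in a three time scale model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the three time scale system that Jalics, Krupa and Rotstein derived from a model of an entorhinal neuron, under their assumption $-b>a>0$ on two of its coefficients and with a negative cubic term. They showed that a continuous family of primary canards, if there is one, tends to a singular canard. They conjectured that such a family exists, tends to an explicit polynomial solution, and marks the onset of pure spiking. For a small ratio of time scales we prove that the family exists and has this limit, and we expand its parameter value to all orders. Outside an exponentially small interval about that value, and within any bounded range of the rescaled control parameter, larger values give pure spiking and slightly smaller values give subthreshold oscillations. If $a<|b|/2$, the latter are part of mixed-mode oscillations of type $1^1$. If $a\le |b|^3$, the polynomial solution is the only primary singular canard, and all primary canards in the given range occur in the exponentially small interval. The neuronal coefficients satisfy both inequalities. Uniqueness in the singular limit needs some restriction: for every small $|b|$ we find a value of $a$ with a second primary singular canard.
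\end{abstract}

\maketitle

\textbf{A neuron may fire regularly, or it may insert small oscillations between its spikes. In a reduced model of an entorhinal cell, simulations had indicated that a single canard solution separates the two behaviors. We prove this, for the coefficients obtained from the cell model, when the time scales are sufficiently far apart. We also show that for some other coefficients the limiting equations have an unexpected second canard.}

\section{Introduction}

Mixed-mode oscillations (MMOs) alternate between large excursions, or spikes, and small oscillations. In systems with several time scales, the different patterns are often separated by canards, which pass from an attracting to a repelling slow manifold. The theory is well developed for planar canard points \cite{Eck,KS} and for folded nodes \cite{Ben,SW,Kri}; see the survey \cite{Des}.

Jalics, Krupa and Rotstein \cite{JKR} reduced a conductance based model of an entorhinal neuron to system \eqref{model} below. It has a small parameter $\eps$, a control parameter $\mu$, and coefficients $-b>a>0$. Trajectories approach the fold along a one dimensional super-slow manifold. In the rescaled limit $\eps=0$ this manifold becomes a \emph{special solution} $\gamma_\mu$, called a \emph{singular canard} if it continues along the repelling sheet. The main theorem of \cite{JKR} states that a continuous family of primary canards has a singular canard as its limit. It neither provides such a family nor identifies the limit. Those authors found a polynomial singular canard at
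\[
\mu_0=-\frac{a(a+b)}{2b^2}
\]
and proposed that there is no other. Their Conjecture 2 asserts that it persists for $\eps>0$, and that the transition from MMOs to spiking takes place exponentially close to the resulting parameter value.

Canards in related three time scale systems are analyzed in \cite{KPK,KVDC,LRV,KaPK}. There the variable corresponding to our $Z$ is the slowest one, whereas here it is faster than $Y$, and the rescaled system is not close to a family of planar systems. The rescaled system belongs to the normal form family for singular Hopf bifurcation \cite{Guc}. Global bifurcations in that family have been studied numerically \cite{GM}, and by a computer assisted proof for particular coefficients \cite{GJM}. To our knowledge the two conjectures of \cite{JKR} just described have remained open.

We prove that for all $-b>a>0$ and small $\eps$ there is a primary canard at a value $\mu_c(\eps)=\mu_0+\mu_1\eps+\cdots$. For $\mu$ in a fixed bounded interval, and up to an exponentially small error, there is pure spiking above $\mu_c$ and there are small oscillations just below it. If $a/|a+b|$ is not an integer and has even integer part, the regime just below $\mu_c$ consists of $1^1$ MMOs, and Conjecture 2 holds in full. This covers $a<|b|/2$. If $a\le|b|^3$, the polynomial solution is the only primary singular canard, and the parameter values of every bounded family of primary canards, continuous or not, are exponentially close to $\mu_c$. For general coefficients the proposed uniqueness of the singular canard is false.

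Several of our tools are borrowed. Formal series for canard values are classical \cite{Eck}, and so is the reduction of a variational equation to the Hermite equation \cite{Ben,SW}. Our shooting arguments follow Wa\.zewski \cite{Waz}, and our energy is of the mixed potential type of Brayton and Moser \cite{BM}. The counterexample was suggested by the behavior of weak stable manifolds at resonances described by Kristiansen and Szmolyan \cite{KrS}.

Section \ref{sec-model} sets up the model and the definitions. In Section \ref{sec-analysis} we first study the limiting system, then return to $\eps>0$ and prove the main result, Theorem \ref{thm-main}. Section \ref{sec-disc} compares it with the numerics of \cite{JKR} and lists open questions. The Appendix states the facts about Hermite functions that we use.

\section{The model}\label{sec-model}

\subsection{Model equations}

We consider
\begin{equation}\label{model}
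\dot X=-Y+F(X),\qquad \dot Y=\eps^2(X-Z),\qquad \dot Z=\eps(\eps\mu+aX+bZ),
\end{equation}
with $F(X)=X^2+D_1X^3$. Throughout we assume
\[
-b>a>0,\qquad D_1<0 .
\]
Our $\mu$ is the rescaled parameter $\bar\mu$ of \cite{JKR}. It ranges over an arbitrary fixed compact interval $I$ containing $\mu_0$ in its interior.

The surface $Y=F(X)$ folds at $X=0$ and at $X_M=-2/(3D_1)$. Its outer sheets attract and its middle sheet repels. Fix $\rho\in(0,X_M/4]$. Let $S_{r,\eps}$ be a Fenichel manifold \cite{Fen} near a large compact part of the middle sheet, extending across $X=\rho$. Let $S_{1D,\eps}$ be a super-slow manifold as in \cite{JKR}, that is, a trajectory near the curve $Y=F(X)$, $aX+bZ=0$, $X<0$, starting at a fixed $X<-\rho$. Any choices that depend continuously on $\mu$ are allowed.

\subsection{Rescaling}

Put $X=\eps x$, $Y=\eps^2y$, $Z=\eps z$, and let $t$ be $\eps$ times the time in \eqref{model}. With $f(x)=x^2+\eps D_1x^3$ we get
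\[
x'=-y+f(x),\qquad y'=x-z,\qquad z'=\mu+ax+bz .
\]
Introduce
\[
\beta=-b,\qquad k=\frac a\beta\in(0,1),\qquad \alpha=\frac{1-k}2,\qquad u=f(x)-y,\qquad q=kx-z .
\]
Then $\mu_0=k\alpha$, $x-z=2\alpha x+q$, and
\begin{equation}\label{uq}
x'=u,\qquad u'=f_x u-2\alpha x-q,\qquad q'=ku-\beta q-\mu ,
\end{equation}
where $f_x=2xh$ and $h=1-\eps x/X_M$. For $\eps=0$, in terms of $v=u-\alpha$ and $\delta=\mu-\mu_0$, this is the \emph{limiting system}
\begin{equation}\label{lim}
x'=\alpha+v,\qquad v'=2xv-q,\qquad q'=kv-\beta q-\delta .
\end{equation}
The polynomial solution of \cite{JKR} is $v=q=\delta=0$, $x=\alpha t$.

Set
\[
M=\frac{2+\max_I|\mu|}{\beta},\qquad
T=\{(u,q):\alpha/2\le u\le2\alpha,\ |q|\le M\},\qquad
\Sigma=\{x=-\rho/\eps\}\times T .
\]
Below, $C$ and $L$ denote sufficiently large constants, independent of $\eps$ and of $\mu\in I$. Derivatives of absolute values are one-sided, and $\rho/\eps=\infty$ when $\eps=0$. We have $u'=2x(hu-\alpha)-q$, with $3/4\le h\le5/4$ for $|x|\le\rho/\eps$. This gives the following property.

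\medskip
\noindent(T) If $0\le u\le2$ and $|q|\ge M$, then $|q|'<0$. For $L\le|x|\le\rho/\eps$, the flow crosses the sides $u=\alpha/2$ and $u=2\alpha$ of $T$ strictly inward if $x<0$, and strictly outward if $x>0$.

\subsection{Canards, jumps and small oscillations}

A trajectory \emph{jumps} if it arrives at $X=\rho$ with $F(X)-Y\ge\rho^2/9$. A \emph{primary canard} is a trajectory that starts in $\Sigma$, has $u>0$ until it reaches $X=\rho$, and does not jump. By Lemma \ref{lem-return}, trajectories coming along the left sheet cross $\Sigma$. The definition therefore includes the primary canards of \cite{JKR}, which continue into $S_{r,\eps}$.

A \emph{small oscillation} is a nondegenerate maximum of $X$ followed by a nondegenerate minimum, both within $O(\sqrt\eps)$ of the origin. A \emph{spike} is a loop along the right sheet, over the upper fold and back to the left sheet.

The special solution $\gamma_\mu$ of \eqref{lim}, constructed in Lemma \ref{lem-special}, is a \emph{singular canard} if $x\to+\infty$ while $u$ stays bounded. It is \emph{primary} if also $u>0$ throughout. This restates the definition of \cite{JKR}, where $\gamma_\mu$ must continue along a repelling center manifold at infinity. That manifold satisfies $x^2/y=1+O(1/y)$, and it contains all forward orbits that remain near it.

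\section{Analysis of the primary canard}\label{sec-analysis}

\subsection{Outline of the results}

Two features of \eqref{uq} drive the analysis. The difference between two trajectories satisfies an exactly linear system, and its response to a change of $\mu$ at the polynomial solution has a definite sign. After preliminary estimates, we show that no singular canard has $\mu>\mu_0$ (Theorem \ref{thm-above}). Primary singular canards with $\mu<\mu_0$ are impossible if $a\le|b|^3$ (Theorem \ref{thm-unique}), but they occur for some other coefficients (Theorem \ref{thm-second}). We then construct the canard for $\eps>0$ and determine the dynamics on both sides of it (Theorem \ref{thm-main}).

\subsection{Slow manifolds and the return mechanism}

\begin{lem}\label{lem-return}
The following hold for small $\eps$.

(i) Fix a compact set of points that the layer equation $\dot X=F(X)-Y$ attracts to the part $X<-\rho$ of the left sheet. Every trajectory starting in this set crosses $\Sigma$.

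(ii) A trajectory that jumps, with $Y,Z=O(1)$, makes one spike, during which it stays away from the origin, and then crosses $\Sigma$.
\end{lem}
{\bf Proof}
Near a compact part of either attracting sheet we have $f_x\le-c_0/\eps$ for some $c_0>0$. By \eqref{uq}, the quantity $A=|q|+2\eps|u|/c_0$ satisfies $A'\le-\beta A/2+C$ there. Initially $A=O(1/\eps)$. Hence $q=O(1)$ after a time $t=O(\log(1/\eps))$, during which $Y$ changes by $o(1)$. From then on $d=u-\alpha/h$ satisfies $d'=(f_x+O(\eps))d+O(1)$, so after a further time $o(1)$,
\begin{equation}\label{slow}
u=\alpha/h+O(\eps),\qquad q=O(1).
\end{equation}
Thus $X$ increases along the left sheet and decreases along the right one. On the left sheet $0<u<\alpha$, and (T) gives $|q|\le M$ after a bounded time. This proves (i).

In (ii) the layer flow carries the trajectory to the right sheet, with $Y<F(\rho)$. Fix a small $\theta>0$. By \eqref{slow} the trajectory reaches $X=X_M+\theta$ with $u<0$ and $Z=kX+O(\eps)$. While $|X-X_M|\le\theta$, the third equation of \eqref{model} gives $Z\le k(X_M+\theta)+O(\eps)$, so $X-Z$ has a positive lower bound. It follows that $u$ stays negative, since $u'=-(x-z)$ at $u=0$, and that $Y$ increases at a rate comparable to $\eps^2$.

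We have $Y>F(X_M)$ when $X$ passes $X_M$, and $\dot X\le-\theta$ if $Y\ge F(X_M)+\theta$. The trajectory therefore reaches $X=X_M-\theta$ with $F(X_M)<Y<F(X_M)+2\theta$. Since $F(-X_M/2)=F(X_M)$, part (i) applies. \qed

\medskip
The manifold $S_{r,\eps}$ is a graph $X=\Phi(Y,Z)$, where $\Phi$ is $O(\eps)$ close in $C^1$ to the middle branch of $F^{-1}(Y)$. Its invariance equation shows that, at $X=\rho$ and for $|q|\le M$, it is a graph
\begin{equation}\label{ur}
u=u^r(q,\mu)=\alpha/h+O(\eps)\in(\alpha/2,2\alpha).
\end{equation}

\subsection{Comparison of two trajectories}

A \emph{reference curve} is a smooth graph $(\hat u(x),\hat q(x))\in T$, together with a parameter $\hat\mu\in I$. Define
\[
m=\frac{2\alpha x+\hat q}{\hat u},\qquad \kappa=\frac{\hat\mu+\beta\hat q}{\hat u},\qquad
e_1=\hat u_x-f_x+m,\qquad e_2=\hat q_x-k+\kappa .
\]
The \emph{defects} $e_1,e_2$ vanish when the curve is an orbit of \eqref{uq} with parameter $\hat\mu$. Along any trajectory with $\mu=\hat\mu+\Delta$, the differences $V=u-\hat u(x)$ and $Q=q-\hat q(x)$ satisfy
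\begin{equation}\label{diff}
V'=mV-Q+g_1,\qquad Q'=\kappa V-\beta Q+g_2,
\end{equation}
with $g_1=-e_1u$ and $g_2=-\Delta-e_2u$. We have $|\kappa|\le C$, and $1/2\le m/x\le5$ for $|x|\ge L$. For any system \eqref{diff} with these bounds, $\mathcal N=|V|+2|Q|/\beta$ satisfies
\begin{equation}\label{contr}
\mathcal N'\le-\tfrac12\beta\,\mathcal N+C(|g_1|+|g_2|)\qquad\mbox{for }x\le-L .
\end{equation}
For positive $x$ we use, with an integer $n\ge0$, the cone
\begin{equation}\label{cone}
V\ne0,\qquad |Q|\le 2|V|/\beta,\qquad |\Delta|(1+x)^n\le|V| .
\end{equation}

\begin{lem}\label{lem-cone}
Let the reference curve be defined up to $x=\rho/\eps$. Suppose that $u>0$ and \eqref{cone} hold at $x=x_1$, where $x_1$ is fixed and exceeds a constant depending on $n$.

(i) If $|e_1|,|e_2|\le|\Delta|(1+x)^n$, then \eqref{cone} persists and $|V|'\ge x|V|/4$ as long as $(u,q)\in T$.

(ii) If the reference curve is an orbit and $n=0$, the same holds as long as $u\ge0$. If moreover $\eps=0$ and $V>0$, then $x\to\infty$ in finite time.

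(iii) Let the reference curve be an orbit, $n=0$, $\eps>0$ small, and $e^{-1/\eps}\le|V(x_1)|\le C$. If $V>0$, then $u$ stays positive and the trajectory jumps with $Y,Z=O(1)$. If $V<0$, the next critical point of $x$ is a nondegenerate maximum. There $q=O(1)$, and the value $x=\ell$ satisfies
\begin{equation}\label{ell}
\ell=O(\eps^{-1/2}),\qquad |\Delta|\le Ce^{-\ell^2/(16\alpha)} .
\end{equation}
\end{lem}
{\bf Proof}
In the cone, \eqref{diff} gives $|V|'\ge(x/2-2/\beta-1)|V|\ge x|V|/4$ and $|Q'|\le C|V|$. For large $x$ the first inequality in \eqref{cone} is therefore preserved. So is the second, because the logarithmic derivative of $(1+x)^n$ is $nu/(1+x)$. This proves (i) and the first claim of (ii).

Now let the reference curve be an orbit. If $V>0$, then $V+\alpha/2\le u\le V+2\alpha$. Hence
\[
\frac{d}{dx}(V+2\alpha\log V)\ge\frac x4,\qquad \frac{dV}{dx}\le5x+C,\qquad \Big|\frac{dQ}{dx}\Big|\le C .
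\]
For $\eps=0$ we obtain $x'\ge x^2/9$ for large $x$, and so blow-up. In case (iii) we obtain $\rho^2/9\le\eps^2u\le C$ and $\eps q=O(1)$ at $x=\rho/\eps$, which is the asserted jump.

If $V<0$, then $u\le2\alpha$ and $|V|\le2\alpha$ as long as $u\ge0$. On that interval
\[
2\alpha\ge|V|\ge|V(x_1)|\,e^{(x^2-x_1^2)/(16\alpha)} .
\]
Since $|V|$ grows at least exponentially in $t$, $u$ vanishes in finite time, and \eqref{ell} follows. At that point $|q|\le M+4\alpha/\beta$ and $u'=-2\alpha\ell-q<0$. \qed

\medskip
We record a consequence for the limiting system.

\medskip
\noindent(B) If a solution of \eqref{lim} has $u>0$, $x\to+\infty$ and $u$ unbounded, then it enters the interior of the cone \eqref{cone} with $n=0$, $V=v>0$, $Q=q$, $\Delta=\delta$ at arbitrarily large $x$. It therefore blows up in finite time.

\medskip
Indeed, whenever $u$ attains its running maximum, the $q$ equation gives $|q|\le C+ku/\beta$, and $k<2$.

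\subsection{Special solution}

The solution constructed next is the special solution of \cite{JKR}, which is characterized there by algebraic growth as $t\to-\infty$. We need more precise information about it.

\begin{lem}\label{lem-special}
(i) System \eqref{lim} has exactly one orbit $\gamma_\mu$ that is a graph with values in $T$ over $x\le-L$. It depends continuously on $(\mu,a,b)$.

(ii) Consider a sequence of trajectories of \eqref{uq}, with $\eps\to0$ and $\mu\to\mu_*$, that lie in $T$ for $-R\le x\le-L$, where $R\to\infty$. If time is measured from $x=-L$, they converge to $\gamma_{\mu_*}$ on compact subintervals of its interval of existence.

(iii) On $\gamma_\mu$, as $t\to-\infty$, we have $q'\to0$ and
\begin{equation}\label{asym}
v_j:=\frac{d^jv}{dt^j}=\frac{j!\,\alpha^j\delta}{2\beta|x|^{j+1}}+O(|x|^{-j-2}),\qquad j\ge0 .
\end{equation}
\end{lem}
{\bf Proof}
By (T), an orbit started in $T$ at $x=-R$ remains in $T$ up to $x=-L$. Such graphs have locally bounded slopes, so a subsequence converges as $R\to\infty$. This gives existence. The difference of two such limits is bounded for all negative times, so it vanishes by \eqref{contr}. The same compactness argument, with uniqueness, gives continuity and (ii).

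For (iii), let $q_j=d^jq/dt^j$. Integrating $v'=2xv-q$ from $-\infty$ gives $v=O(|x|^{-1})$. For $j\ge1$ the functions $v_j,q_j$ are polynomials in $(x,v,q)$, so they grow at most polynomially. They solve \eqref{diff} with $m=2x$, $\kappa=k$, $g_2=0$ and
\[
g_1=2juv_{j-1}+2\sum_{i=2}^j\binom ji v_{i-1}v_{j-i}.
\]
Assume that $v_i=O(|x|^{-i-1})$ for $i<j$. Then $g_1=2j\alpha v_{j-1}+O(|x|^{-j-1})=O(|x|^{-j})$. Integrating \eqref{contr} from $-\infty$ gives $q_j=O(|x|^{-j})$. Integrating the equation for $v_j$ then gives $v_j=O(|x|^{-j-1})$. By induction these bounds hold for all $j$.

The equations for $q$ and $q_j$ now yield $\beta q=-\delta+O(|x|^{-1})$ and $\beta q_j=kv_j-q_{j+1}=O(|x|^{-j-1})$ for $j\ge1$. Inserting these in $2xv=v_1+q$ and $2xv_j=v_{j+1}+q_j-g_1$ gives \eqref{asym} by induction. \qed

\subsection{A sharp bound for the singular canards}

\begin{thm}\label{thm-above}
If $\mu>\mu_0$, then $u>\alpha$ along $\gamma_\mu$, and $x$ and $u$ tend to $+\infty$ in finite time. Thus $\mu_0$ is the largest value of $\mu$ with a singular canard.
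\end{thm}
{\bf Proof}
Put $P_j=v_{j+1}+\beta v_j$. Eliminating $q$ from \eqref{lim} gives
\[
P_0'=2xP_0+(2\alpha-k)v+2v^2+\delta .
\]
Choose $n\ge2$ with $2(n+1)\alpha\ge k$, and differentiate $n$ times:
\[
P_n'=2xP_n+2n(\alpha+v)(v_n+\beta v_{n-1})+2\sum_{i=2}^n\binom ni v_{i-1}P_{n-i}+(2\alpha-k)v_n+2\frac{d^n(v^2)}{dt^n}.
\]
By the choice of $n$, $P_n'-2xP_n$ is a polynomial in $v_0,\dots,v_n$ with nonnegative coefficients. By \eqref{asym}, the quantities $v_0,\dots,v_n,P_n$ are positive near $t=-\infty$. As long as they are all positive,
\[
v_j'>0\quad(j<n),\qquad v_n'>-\beta v_n,\qquad P_n'\ge2xP_n .
\]
Hence none of them can vanish at a finite time, and $v$ is positive, increasing and convex.

If the solution exists for all time, then $u\to\infty$ and $x\to\infty$. The same is true if it exists only up to a finite time, because the equations for $(v,q)$ are linear with bounded coefficients while $x$ is bounded. Now apply (B). \qed

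\subsection{Uniqueness of the primary singular canard}

For a solution of \eqref{uq}, let
\[
r=q'=kv-\beta q-\delta,\qquad G=\delta+(2\beta x-k)v,\qquad
E=\frac{r^2}{2k}-\delta v-\Big(\beta x-\frac k2\Big)v^2 .
\]
Then $r'=kv'-\beta r$ and $v'=(r+G)/\beta+3\eps D_1x^2u$. Therefore $E'=(r-G)v'-\beta r^2/k-\beta uv^2$, that is,
\begin{equation}\label{energy}
E'=-\frac{G^2}{\beta}-\frac{\beta^2-k}{k\beta}\,r^2-\beta uv^2+3\eps D_1x^2(r-G)u .
\end{equation}
The condition $\beta^2\ge k$ is the same as $a\le|b|^3$.

\begin{thm}\label{thm-unique}
If $a\le|b|^3$, then $\gamma_\mu$ is a primary singular canard only for $\mu=\mu_0$.
\end{thm}
{\bf Proof}
Let $\gamma_\mu$ be a primary singular canard with $\delta\ne0$. By Lemma \ref{lem-special}, $E\to0$ as $t\to-\infty$, and $v\ne0$ near $t=-\infty$. By \eqref{energy} with $\eps=0$, $E$ is nonincreasing and negative.

As $t\to+\infty$, $u$ is bounded and hence so is $q$. A bounded solution of $v'=2xv-q$ satisfies
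\[
v(t)=\int_t^\infty \exp\Big(-\int_t^s2x\Big)\,q(s)\,ds .
\]
Since $x$ increases to $+\infty$, this gives $v=O(1/x)$. Thus $\liminf_{t\to\infty}E\ge0$, a contradiction. \qed

\subsection{A second primary singular canard}

\begin{thm}\label{thm-second}
For every sufficiently small $|b|$ there are $a\in(0,|b|)$ and $\mu<\mu_0$ such that $\gamma_\mu$ is a primary singular canard.
\end{thm}
{\bf Proof}
We treat $\alpha$ as a parameter in a short interval $[\alpha_1,\alpha_2]$ with $\alpha_1<1/5<\alpha_2$, independent of $\beta$. Thus $a=(1-2\alpha)\beta$. Let $\beta\le1/2$ and set
\[
\lambda=\beta/2,\qquad s=(1-4\alpha-\lambda^2)/2,\qquad \mu=4\alpha s .
\]
For small $\beta$ we have $s\approx1/10$, $\mu\approx2/25$ and $\mu_0\approx3/25$, so $\mu<\mu_0$.

\emph{Step 1: an explicit invariant curve.} Put
\[
\hat u=s-\lambda x,\qquad m=2x+\lambda,\qquad \hat q=m\hat u-2\alpha x,\qquad \kappa=4\alpha+\beta m .
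\]
Direct substitution gives $\hat u_x=2x-m$, $\hat q_x=k-\kappa$ and $\kappa\hat u=\mu+\beta\hat q$. Although this curve does not lie in $T$, these identities imply \eqref{diff}, with $g_1=g_2=0$, for the differences along $\gamma_\mu$. Its second equation reads $Q'=4\alpha V+\beta V'$. With $w=(Q-\beta V)/(4\alpha)$ and $\xi=2x-\lambda$, we get
\begin{equation}\label{weq}
w'=V,\qquad V'=\xi V-4\alpha w,\qquad V''=\xi V'+(2u-4\alpha)V,\qquad u'=V'-\lambda u .
\end{equation}

\emph{Step 2: bounds for $x\le-2$, uniform in $\beta$.} From \eqref{lim},
\[
u''=(2x-\beta)u'+2u^2-u+\mu+2\beta x(u-\alpha).
\]
The functions $d=u-\mu$ and $\zeta=d'+d$ are positive near $t=-\infty$, and $d$ stays positive while $\zeta\ge0$. At a zero of $\zeta$ with $x\le-2$ and $d\ge0$, the inequality $u-\alpha\le d$ gives
\[
\zeta'\ge\big(2(1-\beta)|x|-2\big)d+2u^2>0 .
\]
So there is no first zero, and $u>\mu$ up to $x=-2$.

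As $t\to-\infty$ we have $V\sim\lambda x$ and $w\sim\lambda x^2/(2\alpha)$. Thus $R=-V/w\sim4\alpha/|\xi|$, and $R'=R^2+\xi R+4\alpha$. We claim that
\begin{equation}\label{ric}
w>0,\qquad 2\alpha<|\xi|R<8\alpha\qquad\mbox{for }x\le-2 .
\end{equation}
On the increasing barrier $R=8\alpha/|\xi|$ we have $R'<0$. On the barrier $R=2\alpha/|\xi|$ we have $R'>2\alpha$, while the barrier has derivative $4\alpha u/\xi^2<2\alpha$, because $u<\hat u$. Finally $w'=-Rw$ keeps $w$ positive. This proves \eqref{ric}.

For $-1/(10\beta)\le x\le-2$ we have $0<u<\hat u<0.16$, and so
\[
\frac{d\log w}{d\log|\xi|}=\frac{|\xi|R}{2u}>\frac\alpha u>1.1 .
\]
At the left endpoint $|V|<1$, so $w=O(1/\beta)$ by \eqref{ric}. Hence $w$ and $V$ are $O(\beta^{0.1})$ at $x=-2$.

\emph{Step 3: the limit $\beta\to0$.} By Step 2 and \eqref{weq}, $u\to s_0=(1-4\alpha)/2$ on bounded $x$ intervals. Normalize $w$ by its value at $x=-2$. Every limit of the normalized functions solves $w''-2xw'+4\alpha w=0$ with $x'=s_0$, and by \eqref{ric} it grows at most polynomially as $x\to-\infty$. By the Appendix, the normalized $w$ converges, locally in $C^2$ and uniformly in $\alpha$, to a positive multiple of
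\[
H_\nu(-x/\sqrt{s_0}),\qquad \nu=\frac{4\alpha}{1-4\alpha}.
\]
For $\alpha=1/5$ we have $\nu=4$, and this function is $1600x^4-480x^2+12$. At $x=2$ it lies in the sector
\[
\mathcal S=\{0<V'<xV\}.
\]
Choose $[\alpha_1,\alpha_2]$ so short that this holds for all $\alpha$ in the interval, and that $3<\nu(\alpha_1)<4<\nu(\alpha_2)<5$. For small $\beta$, $\gamma_\mu$ then arrives at $x=2$ in $\mathcal S$, with $u>0$ up to that point.

\emph{Step 4: shooting.} While the solution remains in $\mathcal S$, $V$ increases and $u'>-\lambda u$, so $u>0$ and $x\ge2$. Also $4\alpha w>(x-\lambda)V>V=w'$, so $w$ and $V$ grow at most exponentially in $t$.

Both exits from $\mathcal S$ are transverse. On the side $V'=xV$,
\begin{equation}\label{top}
(V'-xV)'=(x^2-\lambda x+u-4\alpha)V>0 .
\end{equation}
At a first exit through $V'=0$ we have $V''\le0$. Equality would give $u=2\alpha$ and $V'''=-2\lambda uV<0$, so $V'$ would have been negative just before. Hence $V''<0$. The two sets of $\alpha$ for which the first exit is through a given side are therefore open and disjoint.

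To see that both are nonempty, consider the limit problem of Step 3. By the Appendix, $w\to+\infty$ for $\alpha=\alpha_1$ and $w\to-\infty$ for $\alpha=\alpha_2$, faster than exponentially. So both solutions leave $\mathcal S$. By \eqref{top} the region $\{V>0,\ V'>xV\}$ is invariant, and an exit through $V'=xV$ makes $w$ increase forever. At and after an exit through $V'=0$ we have $V''=2xV'-(4\alpha-2s_0)V<0$ until $V$ changes sign. Then $-V$ is in the invariant region, and $w$ decreases forever. Thus $\alpha_1$ exits through $V'=xV$ and $\alpha_2$ through $V'=0$. These exits are transverse, so they persist for small $\beta$.

By connectedness, for each small $\beta$ there is an $\alpha$ whose solution never leaves $\mathcal S$. This solution has $u>0$, and it exists for all time by the growth bound. Also $w\to\infty$, since $w'=V$ is positive and increasing. If $x$ were bounded, then $V>4\alpha w/\xi$ would force $u=\hat u+V\to\infty$, which is absurd. So $x\to\infty$, and $u$ is bounded by (B). \qed

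\subsection{Continuation of $S_{1D,\eps}$ through the fold region}

We return to fixed $a,b$ and to $\eps>0$. Set $c=\min\{1,\beta\rho/8\}$.

\begin{lem}\label{lem-sign}
Consider a sequence with $\eps\to0$, and reference curves on $|x|\le\rho/\eps$ such that $\hat\mu\to\mu_0$ and $(\hat u,\hat q)\to(\alpha,0)$ locally uniformly. Suppose that, for a fixed $n$,
\[
\Delta\to0,\qquad |\Delta|\ge e^{-c/\eps},\qquad |e_1|+|e_2|\le o(1)\,|\Delta|(1+|x|)^n .
\]
Take any trajectories starting in $\Sigma$ with $\mu=\hat\mu+\Delta$, and fix a sufficiently large $x_1$. Far enough along the sequence, they stay in $T$ up to $x=x_1$, they satisfy \eqref{cone} there, and $V(x_1)$ has the sign of $\Delta$.
\end{lem}
{\bf Proof}
By (T) and Lemma \ref{lem-special}, the trajectories lie in $T$ for $x\le-L$ and converge to the polynomial solution. In particular they stay in $T$ up to $x_1$. Since $u\le1$ in $T$, \eqref{contr} gives
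\[
|V|+|Q|\le Ce^{-\beta\rho/(4\eps)}+C|\Delta|(1+|x|)^n\le C|\Delta|(1+|x|)^n
\]
for $-\rho/(2\eps)\le x\le-L$. By \eqref{diff}, every subsequence of $(V,Q)/\Delta$ has a further subsequence converging locally uniformly. The limit is polynomially bounded as $t\to-\infty$ and solves
\begin{equation}\label{var}
V'=2xV-Q,\qquad Q'=kV-\beta Q-1,\qquad x=\alpha t .
\end{equation}
By \eqref{contr} there is at most one such solution. It is
\[
V_*=\int_0^\infty e^{pt}\varphi(p)\,dp,\qquad
Q_*=\int_0^\infty\frac{k\,e^{pt}\varphi(p)}{p+\beta}\,dp-\frac1\beta,\qquad
\varphi(p)=\frac{e^{-p^2/(4\alpha)}}{2\alpha\beta\,(1+p/\beta)^{k/(2\alpha)}} .
\]
The second equation of \eqref{var} is immediate. The first follows by integration by parts from $2\alpha\varphi_p+p\varphi=-k\varphi/(p+\beta)$ and $2\alpha\varphi(0)=1/\beta$.

Since $\varphi>0$, the function $V_*$ is positive and grows faster than any power as $t\to+\infty$. Moreover $|Q_*|\le(kV_*+1)/\beta$. For large $x_1$ we thus have $V_*>(1+x_1)^n$ and $|Q_*|<2V_*/\beta$ at $x=x_1$, which proves the lemma. \qed

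\medskip
Next we seek a formal orbit $u=\sum\eps^i\phi_i(x)$, $q=\sum\eps^i\psi_i(x)$, $\mu=\sum\eps^i\mu_i$, with $\phi_0=\alpha$ and $\psi_0=0$. At order $i\ge1$, system \eqref{uq} requires
\begin{align}\label{rec}
\begin{split}
\alpha\,\partial_x\phi_i-2x\phi_i+\psi_i&=-\frac{2x^2}{X_M}\phi_{i-1}-\sum_{l=1}^{i-1}\phi_l\,\partial_x\phi_{i-l},\\
\alpha\,\partial_x\psi_i-k\phi_i+\beta\psi_i+\mu_i&=-\sum_{l=1}^{i-1}\phi_l\,\partial_x\psi_{i-l}.
\end{split}
\end{align}
Let $\mathcal P_i$ be the space of polynomials of degree at most $i$. The left sides define a linear map from $\mathcal P_i\times\mathcal P_i\times\mathbb R$ to $\mathcal P_{i+1}\times\mathcal P_i$, and these spaces have the same dimension. For an element of the kernel with $\phi_i\ne0$, the first equation gives $\deg\psi_i=\deg\phi_i+1$, which the second equation forbids. So the map is invertible, and \eqref{rec} determines $\phi_i,\psi_i\in\mathcal P_i$ and $\mu_i$ recursively. At first order,
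\begin{equation}\label{mu1}
\phi_1=\frac{\alpha}{X_M}\Big(x+\frac k{2\beta}\Big),\quad
\psi_1=\frac{\alpha}{X_M}\Big(\frac{kx}\beta-\alpha\Big),\quad
\mu_1=\frac{\alpha}{X_M}\Big(\alpha\beta+\frac{k(2k-1)}{2\beta}\Big).
\end{equation}

\begin{prop}\label{prop-exist}
Let $N\ge1$. For small $\eps$ there is a $\mu$ with $|\mu-\sum_{i\le N}\eps^i\mu_i|\le\eps^N$ for which the continuation of $S_{1D,\eps}$ lies in $T$ for $|x|\le\rho/\eps$ and belongs to $S_{r,\eps}$ at $X=\rho$.
\end{prop}
{\bf Proof}
Let $(\hat u,\hat q,\hat\mu)$ be the series truncated at order $N$. By \eqref{rec}, for $i\ge1$ the coefficients of $x^i$ in $\phi_i$ and $\psi_i$ are $\alpha X_M^{-i}$ and $k\alpha X_M^{-i}/\beta$. For $|x|\le\rho/\eps$ we therefore have $|\hat u-\alpha|\le\alpha/3+O(\eps)$ and $|\hat q|\le k\alpha/(3\beta)+O(\eps)$. So this is a reference curve, and its defects are $O(\eps^{N+1}(1+|x|)^{2N+2})$.

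Let $|\Delta|\le\eps^N$. By Lemmas \ref{lem-return} and \ref{lem-special} and by (T), $S_{1D,\eps}$ crosses $\Sigma$, stays in $T$ for $x\le-L$, and lies in the interior of $T$ for $|x|\le L$. Follow it until it leaves $T$ or reaches $x=\rho/\eps$. By (T), the values $(u_e,q_e)$ at this endpoint depend continuously on $\Delta$.

For $\Delta=\pm\eps^N$, apply Lemma \ref{lem-sign} and Lemma \ref{lem-cone}(i) with $n=2N+2$. They show that $V$ keeps the sign of $\Delta$ and that the trajectory leaves $T$ at $x=O(\sqrt{\log(1/\eps)})$. Thus $u_e=2\alpha$ for $\Delta=\eps^N$, and $u_e=\alpha/2$ for $\Delta=-\eps^N$. By \eqref{ur}, $u_e-u^r(q_e,\mu)$ vanishes for some intermediate $\Delta$. For this value $\alpha/2<u_e<2\alpha$, so the endpoint is at $x=\rho/\eps$ and lies on $S_{r,\eps}$. \qed

\subsection{Transition from MMO to spiking}

It remains to follow a trajectory that has turned back from the repelling sheet.

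\begin{lem}\label{lem-loop}
Consider a sequence of trajectories with $x=\ell$, $u=0$ and $q=O(1)$ at $t=0$, where $\ell\to\infty$ and $\eps\ell\to0$. Let $t_1=\ell^{-1/2}$. Far enough along the sequence, $x$ has exactly one critical point in $(0,t_1]$, which is a nondegenerate minimum, and
\begin{equation}\label{land}
x=-\ell+o(\ell),\qquad q=-2k\ell+o(\ell),\qquad u=\tfrac12(1+k)+o(1)\qquad\mbox{at }t=t_1 .
\end{equation}
After $t_1$ we have $\alpha/2\le u\le2$ until $x=-L$, and the trajectory enters $T$ at $x=-\ell+o(\ell)$.
\end{lem}
{\bf Proof}
While $t\le t_1$ and $|x|\le2\ell$, we have $y=\ell^2+o(\ell^2)$ and $z=k\ell+o(\ell)$. Recall that $u'=f_xu-(x-z)$. As long as $x\ge(1-\alpha)\ell$, we have $f_x\ge\ell$ and $x-z\ge\alpha\ell/2$, so $u\le-\frac\alpha2(e^{\ell t}-1)$. Thus $x$ falls to $(1-\alpha)\ell$ in time $O(\ell^{-1}\log\ell)$.

The variable $\chi=x/\ell$ satisfies $\chi'=\ell(\chi^2-1+o(1))$. In a further time $O(1/\ell)$ it decreases to $-1/2$. It then stays in $[-2,-1/2]$, and it equals $-1+o(1)$ on $[t_1/2,t_1]$. In this range $x-z<0$, so $u'>0$ at every zero of $u$. On $[t_1/2,t_1]$ we have $u=O(\ell^2)$ and
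\[
u'=-\ell\big[(2+o(1))u-(1+k+o(1))\big].
\]
This gives \eqref{land} and the claim about the minimum.

After $t_1$, and while $\alpha/2\le u\le2$, the variable $q$ rises to $[-M,M]$ in time $O(\log\ell)$. Meanwhile $x=-\ell+o(\ell)$. The bounds on $u$ persist: at $u=\alpha/2$ we have $u'>0$ because $q\le M$, and at $u=2$ we have $u'\le-3|x|+|q|<0$. Once $|q|\le M$, we have $u'\le-\alpha|x|+M$ for $u\ge2\alpha$. So the trajectory enters $T$ within time $O(1/\ell)$, and by (T) it stays there until $x=-L$. \qed

\begin{thm}\label{thm-main}
Let $-b>a>0$ and $D_1<0$, let $I$ be a compact interval containing $\mu_0$ in its interior, and put $\sigma=a/|a+b|$. There are $c,\delta_0,\eps_0>0$ and a function $\mu_c(\eps)$ such that the following hold for $0<\eps<\eps_0$ and $\mu\in I$.
\begin{description}
\item[(a)] For $\mu=\mu_c(\eps)$, a primary canard connects $S_{1D,\eps}$ to $S_{r,\eps}$. In the rescaled variables it converges, locally uniformly, to the polynomial solution as $\eps\to0$. Moreover $\mu_c(\eps)\sim\sum_{i\ge0}\mu_i\eps^i$, with coefficients given by \eqref{rec} and \eqref{mu1}.
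\item[(b)] If $\mu\ge\mu_c+e^{-c/\eps}$, every trajectory from $\Sigma$ jumps without a small oscillation, makes one spike and returns to $\Sigma$. There is a periodic orbit of this kind.
\item[(c)] If $\mu_0-\delta_0\le\mu\le\mu_c-e^{-c/\eps}$, every trajectory from $\Sigma$ first makes a small oscillation. Suppose in addition that $\sigma$ is not an integer. If $\lfloor\sigma\rfloor$ is even, the trajectory next makes one spike and returns to $\Sigma$, and there is a periodic MMO of type $1^1$. If $\lfloor\sigma\rfloor$ is odd, it next makes a second small oscillation.
\item[(d)] If $a\le|b|^3$, then every $\mu\in I$ with a primary canard satisfies $|\mu-\mu_c(\eps)|<e^{-c/\eps}$.
\end{description}
\end{thm}
{\bf Proof}
Let $\mu_c(\eps)$ be the value given by Proposition \ref{prop-exist} with $N=1$. The corresponding orbit is a primary canard, and by Lemma \ref{lem-special} it converges to the polynomial solution. We use it as the reference curve, so that the defects vanish and $\Delta=\mu-\mu_c$. By compactness, it suffices to verify each assertion far enough along an arbitrary sequence of trajectories from $\Sigma$ with $\eps\to0$ and $\mu\to\mu_*$. For (c) only $\mu_*=\mu_0$ has to be considered, and this determines $\delta_0$.

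\emph{Proof of (b).} If $\mu_*=\mu_0$, Lemma \ref{lem-sign} with $n=0$ puts the trajectory in the cone \eqref{cone} with $V>0$. If $\mu_*>\mu_0$, the same follows from Theorem \ref{thm-above}, (B) and Lemma \ref{lem-special}(ii). In both cases $u>0$ up to that point. Lemma \ref{lem-cone}(iii) gives the jump, and Lemma \ref{lem-return} gives the spike and the return. The return map of the rectangle $\Sigma$ is continuous, because the crossings are transverse. By Brouwer's theorem it has a fixed point.

\emph{Proof of (c).} By Lemmas \ref{lem-sign} and \ref{lem-cone}(iii), the first critical point of $x$ is a nondegenerate maximum whose value $\ell$ satisfies \eqref{ell}. Since the trajectories converge to the polynomial solution, $\ell\to\infty$. Lemma \ref{lem-loop} completes the small oscillation. With Lemma \ref{lem-special}(ii), it also shows that the second passage through the fold region converges to the polynomial solution.

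We determine on which side of the canard this second passage lies. By \eqref{land}, at time $t_1$ we have
\begin{equation}\label{weak}
Q<0,\qquad |V|\le|Q|,\qquad |\Delta|\le|Q| ,
\end{equation}
and $|Q|\ge1$. While \eqref{weak} holds, $|Q'|\le C|Q|$. If $|V|=|Q|$ and $x\le-L$, then $|V|'\le(m+1)|Q|<|Q|'$, so the second inequality persists. The time needed to reach $x=-L$ is $O(\ell)$, and hence $|Q|\ge e^{-C\ell}$. Comparing with \eqref{ell}, we see that \eqref{weak} holds all the way to $x=-L$, and that $\Delta/Q(-L)\to0$.

Divide $(V,Q)$ by $|Q(-L)|$ and pass to a subsequence. The limit $(\bar V,\bar Q)$ solves
\[
\bar V'=2x\bar V-\bar Q,\qquad \bar Q'=k\bar V-\beta\bar Q,\qquad x=\alpha t .
\]
For $x\le-L$ it satisfies $\bar Q<0$ and $|\bar V|\le|\bar Q|\le e^{C|x|}$. Integrating the first equation from $-\infty$ shows that $\bar V>0$ there. In the variable $\tau=(x+\beta/2)/\sqrt\alpha$, the function $e^{\beta t}\bar V$ solves the Hermite equation of index $k/(2\alpha)-1=\sigma-1$. By the Appendix, $\bar V$ is a positive multiple of $e^{-\beta t}H_{\sigma-1}(-\tau)$.

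If $\sigma$ is not an integer, then $|\bar V|\to\infty$ as $t\to+\infty$, and the eventual sign of $\bar V$ is that of $\Gamma(1-\sigma)$, namely $(-1)^{\lfloor\sigma\rfloor}$. Choose a large $x_1$ at which $|\bar V|$ attains its maximum over $[0,x_1]$. There $|\bar Q|\le C+k|\bar V|/\beta<2|\bar V|/\beta$. Far enough along the sequence, \eqref{cone} therefore holds at $x_1$ with $n=0$, and $|V(x_1)|\ge e^{-C\ell}\ge e^{-1/\eps}$. So Lemma \ref{lem-cone}(iii) applies.

If $\lfloor\sigma\rfloor$ is even, the trajectory jumps with no further critical point. The return and the periodic orbit follow as in (b). If $\lfloor\sigma\rfloor$ is odd, it turns back again, and Lemma \ref{lem-loop} gives a second small oscillation.

\emph{Proof of (a).} Only the expansion remains. By (b) and (c), for each $N$ the value supplied by Proposition \ref{prop-exist} lies within $e^{-c/\eps}$ of $\mu_c$ when $\eps$ is small. Hence $\mu_c=\sum_{i<N}\mu_i\eps^i+O(\eps^N)$ for every $N$.

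\emph{Proof of (d).} By (b) and (c), we need only exclude a sequence of primary canards with $\mu_*\le\mu_0-\delta_0$. By \eqref{asym} and \eqref{energy}, there are $x_0\le-L$ and $\eta>0$ such that $\gamma_{\mu_*}$ has $v<0$ and $E<-2\eta$ at $x=x_0$. Far enough along the sequence, so do the canards.

Fix a large $R$. While $0<u\le\alpha$ and $x_0\le x\le R+1$, we have $|q|\le M$, and \eqref{energy} gives $dE/dx\le C_R\,\eps$. Thus $E\le-\eta$ for small $\eps$. Since $E\ge0$ when $v=0$, the inequalities $v<0$ and $E\le-\eta$ persist on all of $[x_0,R+1]$.

On $[R,R+1]$ they imply $\eta\le|\delta||v|+\beta(R+1)v^2$. Hence $v\le-c_1R^{-1/2}$, with $c_1>0$ independent of $R$. As $D_1<0$, we get $u'\le2xv+M\le-1$ there if $R$ is large. But $0<u<\alpha<1$, so crossing $[R,R+1]$ takes a time greater than $1$, during which $u$ drops by more than $1$. This is a contradiction. \qed

\section{Discussion}\label{sec-disc}

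The coefficients obtained in \cite{JKR} from the neuronal model are $a\approx0.4267$ and $b\approx-0.9420$, with $D_1=-0.4$. They give $\sigma\approx0.83$ and $|b|^3\approx0.84>a$. For small $\eps$, Theorem \ref{thm-main} therefore yields an exponentially sharp transition from $1^1$ MMOs to spiking, and no primary canard elsewhere in $I$. Formula \eqref{mu1} gives
\[
\mu_c(\eps)\approx0.12389+0.03857\,\eps+O(\eps^2).
\]
At $\eps\approx0.2764$ the first two terms sum to $0.1346$, while the canard computed in \cite{JKR} has $\mu\approx0.1382$. Our $\eps_0$ is not explicit, so this comparison is only an illustration.

The parity condition in Theorem \ref{thm-main}(c) has a simple source. A loop of size $\ell$ leaves a displacement of at least $e^{-C\ell}$ when the trajectory comes back to the fold. The parameter offset that produced the loop is at most of order $e^{-\ell^2/(16\alpha)}$. The displacement therefore decides the second passage, and the Hermite function determines on which side of the canard it ends.

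Several questions remain open. We have not determined the exact set of $(a,b)$ for which the primary singular canard is unique, nor whether the canards of Theorem \ref{thm-second} persist for $\eps>0$ at fixed $(a,b)$. Theorem \ref{thm-unique} does not exclude secondary singular canards with $\mu<\mu_0$. We have not studied the stability of the periodic orbits, or the long time dynamics below $\mu_c$ when $\sigma$ is an integer or $\lfloor\sigma\rfloor$ is odd. Finally, Conjecture 1 of \cite{JKR}, on the nondegeneracy of the first critical point of $x$ along $\gamma_\mu$ for all $\mu$, is neither used nor settled here.

\section{Appendix}

\subsection{Hermite functions}

We use the following facts from \cite[Chapter 10]{Leb}. For real $\nu$, the functions $H_\nu(\tau)$ and $H_\nu(-\tau)$ solve
\[
W_{\tau\tau}-2\tau W_\tau+2\nu W=0 .
\]
The function $H_\nu(\tau)$ is entire in $(\nu,\tau)$, and $H_4(\tau)=16\tau^4-48\tau^2+12$. As $\tau\to+\infty$, $H_\nu(\tau)\sim(2\tau)^\nu$, and every solution independent of $H_\nu(\tau)$ is asymptotic to a nonzero multiple of $e^{\tau^2}\tau^{-\nu-1}$. Thus the solutions of at most exponential growth as $\tau\to-\infty$ are the multiples of $H_\nu(-\tau)$. If $\nu\ne0,1,2,\dots$, then
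\[
H_\nu(-\tau)\sim\frac{\sqrt\pi}{\Gamma(-\nu)}\,e^{\tau^2}\tau^{-\nu-1}\qquad(\tau\to+\infty).
\]

\begin{thebibliography}{99}

\bibitem{Eck} W.~Eckhaus. Relaxation oscillations including a standard chase on French ducks. {\em Lecture Notes in Mathematics}, 985:449--494, 1983.

\bibitem{KS} M.~Krupa and P.~Szmolyan. Extending geometric singular perturbation theory to nonhyperbolic points: fold and canard points in two dimensions. {\em SIAM J. Math. Anal.}, 33:286--314, 2001.

\bibitem{Ben} E.~Beno\^{\i}t. Canards et enlacements. {\em Publ. Math. IH\'ES}, 72:63--91, 1990.

\bibitem{SW} P.~Szmolyan and M.~Wechselberger. Canards in $\mathbb R^3$. {\em J. Differential Equations}, 177:419--453, 2001.

\bibitem{Kri} K.~U. Kristiansen. On the pitchfork bifurcation of the folded node and other unbounded time-reversible connection problems in $\mathbb R^3$. arXiv:2003.06817.

\bibitem{Des} M.~Desroches, J.~Guckenheimer, B.~Krauskopf, C.~Kuehn, H.~M. Osinga, and M.~Wechselberger. Mixed-mode oscillations with multiple time scales. {\em SIAM Review}, 54:211--288, 2012.

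\bibitem{JKR} J.~Jalics, M.~Krupa, and H.~G. Rotstein. A novel canard-based mechanism for mixed-mode oscillations in a neuronal model. arXiv:0804.0829, 2008. Statement numbers refer to this version. See also, by the same authors, Mixed-mode oscillations in a three time scale system of ODEs motivated by a neuronal model. {\em Dynamical Systems}, 25:445--482, 2010.

\bibitem{KPK} M.~Krupa, N.~Popovi\'c, and N.~Kopell. Mixed-mode oscillations in three time-scale systems: a prototypical example. {\em SIAM J. Appl. Dyn. Syst.}, 7:361--420, 2008.

\bibitem{KVDC} M.~Krupa, A.~Vidal, M.~Desroches, and F.~Cl\'ement. Mixed-mode oscillations in a multiple time scale phantom bursting system. arXiv:1202.2705.

\bibitem{LRV} B.~Letson, J.~E. Rubin, and T.~Vo. Analysis of interacting local oscillation mechanisms in three-timescale systems. {\em SIAM J. Appl. Math.}, 77:1020--1046, 2017.

\bibitem{KaPK} P.~Kaklamanos, N.~Popovi\'c, and K.~U. Kristiansen. Bifurcations of mixed-mode oscillations in three-timescale systems: an extended prototypical example. arXiv:2009.04316.

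\bibitem{Guc} J.~Guckenheimer. Singular Hopf bifurcation in systems with two slow variables. {\em SIAM J. Appl. Dyn. Syst.}, 7:1355--1377, 2008.

\bibitem{GM} J.~Guckenheimer and P.~Meerkamp. Unfoldings of singular Hopf bifurcation. arXiv:1107.3185.

\bibitem{GJM} J.~Guckenheimer, T.~Johnson, and P.~Meerkamp. Rigorous enclosures of a slow manifold. arXiv:1201.1948.

\bibitem{Waz} T.~Wa\.zewski. Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires. {\em Ann. Soc. Polon. Math.}, 20:279--313, 1947.

\bibitem{BM} R.~K. Brayton and J.~K. Moser. A theory of nonlinear networks I. {\em Quart. Appl. Math.}, 22:1--33, 1964.

\bibitem{KrS} K.~U. Kristiansen and P.~Szmolyan. Analytic weak-stable manifolds in unfoldings of saddle-nodes. arXiv:2403.01488.

\bibitem{Fen} N.~Fenichel. Geometric singular perturbation theory for ordinary differential equations. {\em J. Differential Equations}, 31:53--98, 1979.

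\bibitem{Leb} N.~N. Lebedev. {\em Special Functions and Their Applications}. Dover, 1972.

\end{thebibliography}

\end{document}
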